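\documentclass{amsart}

\newtheorem{theorem}{Theorem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Attractors born at the loss of synchronization]
{Attractors born at the loss of synchronization in networks of
phase-oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For identical phase-oscillators with a non-negative irreducible
connection matrix of constant row sum, the synchronized oscillation
loses its stability when a single integral $\chi$ changes sign. We
show that if a second integral is non-zero then, by choice of the
network alone, any smooth flow on a closed manifold can be
approximated, up to the common rotation of the phases, on an
attracting manifold born from the synchronized oscillation at
$\chi=0$. For small $\chi>0$ this can be done on an undirected,
unweighted, vertex-transitive graph. For small $\chi<0$ it can be
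done using weights and self-coupling, but on no vertex-transitive
network.
\end{abstract}

\maketitle

\section{introduction}

Consider $n\geq 2$ identical phase-oscillators, coupled according to
\begin{equation}
\label{sys}
\theta_i'=S\Big(\theta_i,\sum_{j=1}^n c_{ij}f(\theta_i,\theta_j)\Big),
\qquad 1\leq i\leq n,
\end{equation}
where $S(\theta,y)$ and $f(\alpha,\beta)$ are smooth ($C^\infty$) and
$2\pi$-periodic in $\theta,\alpha,\beta$. By a {\bf network} we shall
mean a connection matrix $C=(c_{ij})$ which is non-negative and
irreducible, with all row sums equal to $1$ (any other positive
common value can be absorbed into $f$). We assume that
$$G(\theta)=S(\theta,f(\theta,\theta))>0\qquad\forall\theta\in\Real,$$
so that the solution of $\overline{\theta}'=G(\overline{\theta})$,
$\overline{\theta}(0)=0$, gives a {\bf synchronized oscillation}
$\theta_1=\dots=\theta_n=\overline{\theta}(t)$, with some period $T$.

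Katriel \cite{katriel} found that its characteristic multipliers are
$e^{\chi(\lambda_i-1)}$, where $\lambda_i$ are the eigenvalues of $C$
and
\begin{equation}
\label{chi}
\chi=\int_0^{2\pi}S_y\,f_\beta\,\frac{d\theta}{G(\theta)}.
\end{equation}
Subscripts denote derivatives, those of $S$ being evaluated at
$(\theta,f(\theta,\theta))$ and those of $f$ at $(\theta,\theta)$. He
concluded (\cite{katriel}, theorem 8) that on {\it every} network the
synchronized oscillation is stable when $\chi>0$ and unstable when
$\chi<0$.

The point at which synchronization is lost is therefore the same for
all networks. One might hope to extend this theorem to a description
of the nearby attractors, at least for the two classes singled out in
\cite{katriel}: the {\bf regular} networks, in which all non-zero
$c_{ij}$ are equal, and the {\bf symmetric} networks, for which the
permutations preserving $C$ act transitively on the oscillators. Here
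we construct examples showing that, even in the intersection of these
classes, the nearby attractors can carry arbitrary dynamics. The
examples exploit the formula for the multipliers: all of them equal
$1$ when $\chi=0$, so a single parameter makes every direction
critical at once.

\vspace{0.5cm}

To state this precisely, let $S$ and $f$ depend smoothly on a
parameter $\epsilon$, with $G>0$. Our assumptions are that
\begin{equation}
\label{cross}
\chi=\chi(\epsilon)\ \mbox{ changes sign at }\ \epsilon=0,
\end{equation}
and that
\begin{equation}
\label{kappa}
\kappa=\frac12\int_0^{2\pi}S_y\Big(f_{\beta\beta}
+f_\beta\frac{G_\theta}{G}\Big)d\theta\neq 0
\quad\mbox{at }\epsilon=0.
\end{equation}
Neither involves the network. We measure the departure from
synchronization by $d(\theta)$, the largest distance on the circle
between two of the phases $\theta_i$.

Throughout, $M$ is an arbitrary closed smooth manifold, $X$ an
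arbitrary smooth vector field on $M$, and $\eta>0$ an arbitrary
accuracy. We say that $X$ {\bf bifurcates on the side $\chi>0$}, with
accuracy $\eta$, if there are constants $\rho,K_1,K_2>0$ such that
for all sufficiently small $\epsilon$ with $\chi(\epsilon)>0$ the
system (\ref{sys}) has a compact, asymptotically stable, invariant
$C^1$ manifold with the following properties:

\noindent (a) At all its points $K_1|\chi|\leq d(\theta)\leq
K_2|\chi|$.

\noindent (b) It has global $C^1$ coordinates $(x,\phi)\in
M\times\Real/\Int$, where $\phi$ is a reparametrization of
$\theta_1$, in which $\phi'>0$ and
\begin{equation}
\label{onm}
\frac{dx}{d\phi}=\rho|\chi|\,\big(X(x)+R_\epsilon(x,\phi)\big),
\qquad \|R_\epsilon\|_{C^1}<\eta.
\end{equation}

\noindent Bifurcation on the side $\chi<0$ is defined in the same
way. Note that the network stays fixed as $\epsilon\to0$. Under
(\ref{cross}) and (\ref{kappa}) we shall prove:

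\noindent (i) Every $X$ bifurcates, with any prescribed accuracy, on
the side $\chi>0$ of some undirected, unweighted, vertex-transitive
graph without loops (theorem \ref{main}). This is our main result.

\noindent (ii) On a symmetric network nothing bifurcates on the side
$\chi<0$. In fact almost every solution leaves the region
$d(\theta)\leq K\sqrt{|\chi|}$, where $K>0$ does not depend on the
network (theorem \ref{nogo}).

\noindent (iii) On suitable networks with weights and self-coupling,
every $X$ does bifurcate on the side $\chi<0$ (theorem
\ref{weighted}).

The rigorous constructions of chaos in networks of identical units in
\cite{kkst,npqt} proceed by choosing the coupling. In (i) the coupling
is prescribed, no oscillator or connection strength is distinguished,
and only the graph is chosen. We compare with these and other works
in section \ref{graphs}.

\section{Persistence of invariant manifolds}
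\label{pers}

We first collect the tools that will carry an invariant manifold from
one system to the next.

Let $Y$ be a $C^1$ vector field on a Euclidean space, with flow
$\Phi^t$. A closed invariant $C^1$ submanifold $N$ is {\bf normally
attracting}, with exponents $0\leq\mu<\nu$, if, uniformly in $y\in N$
and $t\geq0$, the restrictions of $D\Phi^{\pm t}(y)$ to $T_yN$ are
$O(e^{\mu t})$, while the map induced by $D\Phi^t(y)$ on the normal
spaces (the quotients by the tangent spaces) is $O(e^{-\nu t})$.

We say that $Y$ {\bf realizes} $X$ on $N$ if $N$ is normally
attracting, and there are $\rho>0$ and a smooth map $\pi$ from a
neighbourhood of $N$ to $M$, restricting to a diffeomorphism of $N$
onto $M$, such that
$$\big\|\rho^{-1}(D\pi\cdot Y)\circ(\pi|_N)^{-1}-X\big\|_{C^1}<\eta.$$
This property is unaffected by affine changes of variables and by
multiplying $Y$ by a positive constant. It also survives the following
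four operations.

\vspace{0.2cm}

\noindent (P1) {\it Small perturbations.} By the persistence theorem
(\cite{fen1}; \cite{hps}, theorem 4.1), a field sufficiently
$C^1$-close to $Y$ near $N$ has a normally attracting manifold which
is $C^1$-close to $N$, with exponents close to $\mu,\nu$. This
manifold is asymptotically stable, and is the largest invariant set
in a fixed neighbourhood of $N$. The same is true for diffeomorphisms
in place of flows. Hence if $Y$ realizes $X$ then so does every
nearby field, with the same $\pi$ and $\rho$.

\vspace{0.2cm}

\noindent (P2) {\it Adding stable directions.} Let $W$ be a locally
invariant manifold which is a graph over a linear subspace, and
suppose that $Y|_W$, written in the coordinates of that subspace,
realizes $X$ on $N$. If along $N$ the linearized flow normal to $W$
is $O(e^{-\nu' t})$ with $\nu'>\mu$, then $Y$ realizes $X$ on $N$.
Indeed the linearized flow normal to $N$ is block triangular, so it
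decays at any rate less than $\min(\nu,\nu')$, and we can compose
$\pi$ with the projection onto the subspace.

\vspace{0.2cm}

\noindent (P3) {\it Adding fast variables.} Consider a smooth system
$$y'=Y(y,z,\delta),\qquad \delta^jz'=Z(y,z,\delta),$$
where $j\geq1$. Suppose that $h$ is smooth and that, for $y$ in a
closed ball, $Z(y,h(y),0)=0$ and the eigenvalues of $Z_z(y,h(y),0)$
have negative real parts. If $Y(y,h(y),0)$ realizes $X$ in the
interior of the ball, then the full system realizes $X$ for small
$\delta>0$. Indeed Fenichel's theorem (\cite{fen2}, theorem 9.1, with
$\delta$ as an extra slow variable) gives a locally invariant $C^2$
graph $z=h_\delta(y)$, with $h_\delta\to h$ in $C^1$, whose normal
rate of contraction is of order $\delta^{-j}$. We apply (P1) on this
graph, and then (P2).

\vspace{0.2cm}

\noindent (P4) {\it Adding a fast angle.} Suppose that $Y$ realizes
$X$ on $N$, and that fields $Y_\epsilon(v,\phi)$, $\phi\in\Real/\Int$,
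tend to $Y(v)$ in $C^1$ near $N\times\Real/\Int$ as $\epsilon\to0$.
Let $\omega_\epsilon$ be any real numbers. Then for small $\epsilon$
the system
$$v'=Y_\epsilon(v,\phi),\qquad \phi'=\omega_\epsilon$$
has an asymptotically stable invariant $C^1$ manifold $N_\epsilon$,
which tends to $N\times\Real/\Int$ in $C^1$. In particular
$x=\pi(v)$ and $\phi$ are coordinates on $N_\epsilon$, and
$x'=\rho(X(x)+R_\epsilon(x,\phi))$ with $\|R_\epsilon\|_{C^1}<\eta$.

To see this it suffices, by compactness, to consider a sequence
$\epsilon\to0$ along which $\omega_\epsilon$ converges modulo $1$. By
Gronwall's inequality the time-one maps then converge in $C^1$ to the
product of $\Phi^1$ with a rotation, for which $N\times\Real/\Int$ is
normally attracting. So (P1) gives a manifold $N_\epsilon$ for the
time-one map. Its image under the time-$t$ map, $0\leq t\leq1$, is
also invariant under the time-one map, and is close to
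$N\times\Real/\Int$, so it is contained in $N_\epsilon$. Hence
$N_\epsilon$ is invariant under the flow.

\section{The bifurcation equation}
\label{bif}

We now find the equation which governs (\ref{sys}) at distances of
order $|\chi|$ from the synchronized oscillation.

Multiplying $S$ by $T=T(\epsilon)$ only rescales time; it leaves
$\chi$ unchanged and multiplies $\kappa$ by a positive number. We may
thus take $T=1$. In the phases $\psi_i\in\Real/\Int$ defined by
$\theta_i=\overline{\theta}(\psi_i)$ the system becomes
\begin{equation}
\label{psi}
\psi_i'=P\Big(\psi_i,\sum_{j\neq i}c_{ij}F(\psi_i,\psi_j-\psi_i)\Big),
\end{equation}
where, writing $\theta=\overline{\theta}(\psi)$,
$$P(\psi,y)=\frac{S(\theta,f(\theta,\theta)+y)}{G(\theta)},\qquad
F(\psi,x)=f(\theta,\overline{\theta}(\psi+x))-f(\theta,\theta).$$
Note that $P(\psi,0)=1$ and $F(\psi,0)=0$. Near synchronization we
always lift the $\psi_i$ to real numbers which are close to one
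another. For $u,v\in\Real^n$ we put
\begin{equation}
\label{ops}
(\Delta u)_i=\sum_jc_{ij}(u_j-u_i),\qquad
\Gamma(u,v)_i=\sum_jc_{ij}(u_j-u_i)(v_j-v_i).
\end{equation}
Products of vectors are taken componentwise, so that
\begin{equation}
\label{leib}
\Gamma(u,v)=\Delta(uv)-u\Delta v-v\Delta u.
\end{equation}
Expanding (\ref{psi}) in the phase differences gives, up to terms of
third order,
\begin{equation}
\label{taylor}
\psi_i'=1+b(\psi_i)(\Delta\psi)_i+q(\psi_i)\Gamma(\psi,\psi)_i
+s(\psi_i)(\Delta\psi)_i^2+\cdots,
\end{equation}
where
$$b=S_yf_\beta,\qquad
q=\tfrac12S_y(Gf_{\beta\beta}+G_\theta f_\beta),\qquad
s=\tfrac12GS_{yy}f_\beta^2.$$
Since $d\theta=G\,d\psi$, we have $\int_0^1b=\chi$, and
$\int_0^1q=\kappa$ at $\epsilon=0$. We set $B(t)=\int_0^tb$.

Let $\one=(1,\dots,1)$ and $E=\Real^n/\Real\one$. As coordinates near
the synchronized oscillation we use $\phi=\psi_1$ and the class $u\in
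E$ of $\psi$. Since $\phi'=1+O(|u|)$, we can take $\phi$ as the
independent variable, and then
$du/d\phi=b(\phi)\Delta u+O(|u|^2)$. The periodic substitution
$u=e^{(B(\phi)-\chi\phi)\Delta}\tilde u$ turns this into
$$\frac{d\tilde u}{d\phi}=\chi\Delta\tilde u
+Q_\epsilon(\phi,\tilde u)+O(|\tilde u|^3),$$
with $Q_\epsilon$ quadratic in $\tilde u$. Let
$\overline{Q}_\epsilon$ be its mean over $\phi$. A second periodic
substitution,
$$\tilde u=z+\int_0^\phi\big(Q_\epsilon(t,z)
-\overline{Q}_\epsilon(z)\big)dt,$$
gives
$$\frac{dz}{d\phi}=\chi\Delta z+\overline{Q}_\epsilon(z)
+\chi\,O(|z|^2)+O(|z|^3),$$
the remainders being smooth in $(z,\phi,\epsilon)$. Finally, for
$\chi\neq0$ let $\sigma=\pm1$ be the sign of $\chi$, and put
$z=|\chi|v/\kappa$. We get
\begin{equation}
\label{scaled}
\frac{dv}{d\phi}=|\chi|\Big(\sigma\Delta v
+\kappa^{-1}\overline{Q}_\epsilon(v)+O(|\chi||v|^2)\Big),
\end{equation}
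where on bounded sets the remainder is $O(|\chi|)$ in the $C^1$ norm
with respect to $(v,\phi)$. As $\epsilon\to0$ the expression in
parentheses tends to the right-hand side of the {\bf bifurcation
equation}
\begin{equation}
\label{be}
v'=\sigma\Delta v+\kappa^{-1}Q(v),\qquad v\in E,
\end{equation}
where $Q=\overline{Q}_0$.

It remains to compute $Q$. Take $\epsilon=0$, so that $B(1)=0$. Both
substitutions are the identity at $\phi=0$, so the return map to
$\phi=0$ is $u\mapsto u+Q(u)+O(|u|^3)$. On the other hand, if we put
$\psi(t)=t\one+u(t)$ in (\ref{taylor}), now with $u(t)\in\Real^n$, we
have
$$u'=b\Delta u+b'u\Delta u+q\Gamma(u,u)+s(\Delta u)^2+O(|u|^3),$$
with the coefficients evaluated at $t$. Writing $u=u(0)$ and
$U=e^{B(t)\Delta}u$, variation of constants gives
$$u(1)=u+\int_0^1e^{-B\Delta}\big[b'U\Delta U+q\Gamma(U,U)
+s(\Delta U)^2\big]dt+O(|u|^3).$$
The return time is $1+O(|u|^2)$ and the phase differences move with
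speed $O(|u|)$, so modulo $\one$ this agrees with the return map up
to $O(|u|^3)$. By (\ref{leib}),
$$\frac{d}{dt}\big[e^{-B\Delta}(U\Delta U)\big]
=-b\,e^{-B\Delta}\Gamma(U,\Delta U).$$
We use this to integrate the term containing $b'$ by parts. The
boundary terms cancel because $B(1)=B(0)=0$, and we find
\begin{equation}
\label{Q}
Q(u)=\int_0^1e^{-B\Delta}\big[q\,\Gamma(U,U)+b^2\,\Gamma(U,\Delta U)
+s\,(\Delta U)^2\big]dt,\qquad U=e^{B\Delta}u.
\end{equation}

In the time $|\chi|\phi$, equation (\ref{scaled}) has the form
considered in (P4), with $\omega_\epsilon=1/|\chi|$. Moreover, for
bounded $v$ and small $\epsilon$, $d(\theta)$ is comparable to
$|\chi||v|$. We have therefore proved:

\begin{theorem}
\label{reduction}
Assume (\ref{cross}) and (\ref{kappa}), and let $\sigma=\pm1$. If the
bifurcation equation (\ref{be}) of a network, with $Q$ given by
(\ref{Q}), realizes $X$ on a manifold not containing $0$, then on
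that network $X$ bifurcates on the side $\sigma\chi>0$, with accuracy
$\eta$.
\end{theorem}

\section{Dynamics of quadratic networks}
\label{quad}

When $\Delta$ is small the leading term of (\ref{Q}) is
$\kappa\Gamma(u,u)$. This leads us to the {\bf quadratic network}
\begin{equation}
\label{qn}
v_i'=\sum_{j\neq i}w_{ij}H(v_j-v_i),\qquad H(x)=\sigma x+x^2,
\end{equation}
a discrete version of the nonlinear phase diffusion equation of
\cite{kuramoto}. The weights $w_{ij}\geq0$ may have any row sums, and
$v$ is taken modulo constants. We write $\Delta_w,\Gamma_w$ for the
operators (\ref{ops}) formed with these weights. The weights are
{\bf reversible} if $m_iw_{ij}=m_jw_{ji}$ for some positive masses
$m_i$.

In this section we show that (\ref{qn}) realizes $X$ for suitable
reversible weights. Reversibility is what will later allow us to pass
to undirected graphs.

\subsection{Coupled saddle-nodes}

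We begin with systems of the form
\begin{equation}
\label{sn}
y_i'=y_i^2+r_i+\sum_ja_{ij}y_j,
\end{equation}
with arbitrary real coefficients. This is the canonical model of a
multiple saddle-node bifurcation \cite{hibook}. To realize $X$ we use
a layer of fast variables, following the method of realization of
vector fields (see \cite{vakulenko}), together with a standard density
argument from the theory of neural networks \cite{pinkus}.

Embed $M$ in the interior of a closed ball $\mathcal{B}$ of some
Euclidean space, and let $\pi$ be the nearest-point projection onto
$M$. Choose a smooth field $Y$ which near $M$ equals
$X(\pi(y))-\Lambda(y-\pi(y))$. For large $\Lambda$ it realizes $X$ on
$M$.

Let $h(t)=1-\sqrt{1-t}$. The functions $h(A(y))$, with $A$ affine and
$|A|\leq\frac12$ on $\mathcal{B}$, span a dense subspace of
$C^1(\mathcal{B})$. Indeed, for any affine $A$, differentiating
$h(tA)$ $k$ times at $t=0$ shows that the closed span contains $A^k$
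for all $k\geq1$, and so it contains all polynomials. By (P1), some
field with components $y_i^2+\sum_ke_{ik}h(A_k(y))$ therefore
realizes $X$. Now $h(t)$ is a root of $z^2-2z+t$ at which the
derivative in $z$ is negative, so by (P3) the system
$$y_i'=y_i^2+\sum_ke_{ik}z_k,\qquad \delta z_k'=z_k^2-2z_k+A_k(y)$$
realizes $X$ for small $\delta>0$. In the variables $y_i$ and
$z_k/\delta$ it has the form (\ref{sn}).

\subsection{One-way signals along two-way links}

Next we show that the off-diagonal coefficients in (\ref{sn}) can be
taken to be of the form
\begin{equation}
\label{adm}
a_{ij}=g_{ij}H'(p_j-p_i),\qquad g_{ij}=g_{ji}\geq0,\qquad
p_i\in[-1,1].
\end{equation}
We call $p_i$ the position of node $i$, and $g_{ij}$ the strength of
the link between $i$ and $j$. Since $H'(x)=\sigma+2x$ vanishes at
$x=-\sigma/2$, a link between nodes at distance $\frac12$ acts in one
direction only.

Take a system (\ref{sn}) which realizes $X$. Place all its nodes at
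$0$, with no direct links between them. For each ordered pair $i\neq
j$ with $a_{ij}\neq0$ add two relay nodes, at positions $p$ and
$p-\sigma/2$, each with constant term $0$ and diagonal coefficient
$-\delta^{-2}$. Link $j$ to the first relay with strength $g/\delta$,
the first relay to the second with strength $\delta^{-2}$, and the
second to $i$ with strength $\delta^{-1}$. Denoting the variables of
the relays by $\delta z$ and $\delta\tilde z$, their equations are
\begin{align*}
\delta^2z'&=-z+g(\sigma-2p)y_j+\delta^3z^2,\\
\delta^2\tilde z'&=-\tilde z+2\sigma z+2(\sigma-p)y_i
+\delta^3\tilde z^2,
\end{align*}
and they contribute $g(\sigma+2p)z$ to $y_j'$ and $2p\tilde z$ to
$y_i'$. Set $\delta=0$ and eliminate $z,\tilde z$. Apart from
diagonal terms, the result is a single term
$$4g\sigma p(\sigma-2p)\,y_j$$
in the equation for $y_i$. Its coefficient is $\sigma g/2$ for
$p=\sigma/4$ and $-4\sigma g$ for $p=\sigma$, so we can make it equal
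to $a_{ij}$. The diagonal terms are cancelled by adjusting the
diagonal coefficients of the original nodes, which (\ref{adm}) leaves
free. The reduced system is then the original one, and by (P3) the
enlarged system realizes $X$ for small $\delta$.

\subsection{Embedding in a quadratic network}

Fix a system (\ref{sn}) which satisfies (\ref{adm}) and realizes $X$.
We build a quadratic network in three levels.

Level $0$ is a small network with a stable non-constant configuration
moving at speed $6$. We describe it in the variables $x_i=v_i-v_0$.
If $\sigma=-1$ we take two nodes, with $w_{01}=3$, $w_{10}=1$. Then
$x_1'=4x_1-2x_1^2$, and at the hyperbolic sink $x_1=2$ both nodes have
speed $6$. If $\sigma=1$ we take three nodes, with
$$w_{01}=w_{10}=3,\qquad w_{02}=48,\qquad w_{20}=8,\qquad
w_{12}=w_{21}=0.$$
Then
$$x_1'=-6x_1-48H(x_2),\qquad x_2'=8H(-x_2)-3H(x_1)-48H(x_2).$$
At $(x_1,x_2)=(2,-\frac12)$ all three nodes have speed $6$, and the
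Jacobian is
$$\begin{pmatrix}-6&0\\-15&-16\end{pmatrix}.$$
In both cases the weights are reversible, with masses $(1,3)$ and
$(1,1,6)$ respectively. We measure positions in a frame moving at
speed $6$, in which node $0$ is at position $3$.

Level $1$ is a single node $*$, whose only input comes from node $0$
and has weight $6/H(6)$. It has a rest position at $-3$, which is
exponentially stable because $H'(6)>0$.

Level $2$ consists of the nodes of (\ref{sn}). Node $i$ receives
inputs from $0$ and $*$, with weights $w_i^+$ and $w_i^-$ determined
by
\begin{align*}
w_i^+H(3-p_i)+w_i^-H(-3-p_i)&=6+\xi_i,\\
w_i^+H'(3-p_i)+w_i^-H'(-3-p_i)&=-\zeta_i,
\end{align*}
where $\xi_i,\zeta_i$ are small. For $|x|\geq2$ we have $H(x)>0$, and
$H'(x)$ has the sign of $x$. Hence these equations have a unique
solution, which is positive for small $\xi_i,\zeta_i$. Let
$\omega_i$ be the value of $w_i^++w_i^-$ at $\xi_i=\zeta_i=0$. Within
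level $2$ we use the weights
$$w_{ij}=\delta g_{ij}\omega_j/\omega_i,$$
where $\delta>0$ is a new small parameter. They are reversible, with
masses $\omega_i^2$. With sums running over level $2$, we choose
$$\xi_i=\frac{\delta^2r_i}{\omega_i}-\sum_{j\neq i}w_{ij}H(p_j-p_i),
\qquad \zeta_i=\delta a_{ii}+\sum_{j\neq i}w_{ij}H'(p_j-p_i),$$
both of which are $O(\delta)$.

The states in which levels $0$ and $1$ are at their rest positions
form an invariant affine subspace $W$, not containing $0$. On $W$, if
node $i$ is at position $p_i+u_i$, its inputs from $0$ and $*$
contribute $\xi_i+\zeta_iu_i+(w_i^++w_i^-)u_i^2$ to $u_i'$, after
subtracting the speed of the frame. Its inputs from level $2$
contribute
$$\sum_{j\neq i}w_{ij}\big[H(p_j-p_i)+H'(p_j-p_i)(u_j-u_i)
+(u_j-u_i)^2\big].$$
Substituting $u_i=\delta y_i/\omega_i$ and using (\ref{adm}), we get
$$y_i'=\delta\Big(y_i^2+r_i+\sum_ja_{ij}y_j+O(\delta)\Big),$$
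the remainder being a quadratic polynomial with coefficients
$O(\delta)$. By (P1) this realizes $X$ for small $\delta$, with
$\mu=O(\delta)$. The linearized flow normal to $W$ is that of levels
$0$ and $1$, and decays at a rate independent of $\delta$. By (P2)
the whole quadratic network realizes $X$.

At $\delta=0$ the matrix $\Delta_w$ is block triangular, with the
block of level $0$ and negative $1\times1$ blocks on its diagonal. So
$0$ is a simple eigenvalue, and the others are less than some
$-\gamma<0$. For all nearby weights the other eigenvalues still have
real parts less than $-\gamma$. We fix $\delta$ so small that this
holds and that $2\mu<\gamma$.

The weights are not yet reversible, since the connections between
levels go one way. Give node $*$ mass $1$, multiply the masses of
level $l$ by $\tau^l$, and for each connection $w_{ij}$ between
levels add the reverse connection $w_{ji}=w_{ij}m_i/m_j$. Since $i$
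has the higher level, the new weights are $O(\tau)$. Now
$w_{ij}=k_{ij}m_j$ with $k_{ij}=k_{ji}\geq0$. By a further small
perturbation all the $k_{ij}$ ($i\neq j$) and $m_i$ become positive
rationals, and after multiplying the $m_i$ and dividing the $k_{ij}$
by a common factor the $m_i$ are integers. Taking $\tau$ and the
perturbation small and using (P1), we arrive at:

\begin{theorem}
\label{quadthm}
For $\sigma=\pm1$ there exist a finite set $V$, positive integers
$m_i$ ($i\in V$) and positive rationals $k_{ij}=k_{ji}$ ($i\neq j$)
such that the quadratic network with weights $w_{ij}=k_{ij}m_j$
realizes $X$ on a manifold not containing $0$. Moreover there is a
number $\gamma>2\mu$, where $\mu$ is the tangential exponent of this
manifold, such that all non-zero eigenvalues of $\Delta_w$ are less
than $-\gamma$.
\end{theorem}

\section{Connection matrices and the bifurcating attractors}

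We now return to the oscillators, and examine which classes of
connection matrices admit these bifurcations.

\subsection{Non-negative connection matrices}

Take the weights of theorem \ref{quadthm} and let
$C=I+\delta\Delta_w$, which is a network for small $\delta>0$. Then
$\Delta=\delta\Delta_w$ and $\Gamma=\delta\Gamma_w$, so by (\ref{Q})
the bifurcation equation is
\begin{equation}
\label{weak}
v'=\delta\big(\sigma\Delta_wv+\Gamma_w(v,v)+O(\delta)\big),
\end{equation}
with a quadratic remainder. Up to the factor $\delta$ this is a small
perturbation of (\ref{qn}). From (P1) and theorem \ref{reduction} we
get:

\begin{theorem}
\label{weighted}
Assume (\ref{cross}) and (\ref{kappa}). For any $M$, $X$, $\eta$ and
$\sigma=\pm1$ there is a network, with all entries positive
(including the diagonal ones), on which $X$ bifurcates on the side
$\sigma\chi>0$, with accuracy $\eta$.
\end{theorem}

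\subsection{Symmetric networks}
\label{symm}

The nodes in theorem \ref{quadthm} play very different roles. We now
show that, when $\sigma=1$, its quadratic network can be replaced by
one in which all nodes are equivalent. We borrow from probability
theory the device of following one tagged particle in an exchange
process. This produces an invariant subspace at once; the work lies
in proving that the new directions are stable.

Let $V,m_a,k_{ab},w_{ab},\mu,\gamma$ be given by theorem
\ref{quadthm} with $\sigma=1$, and let $N$ be the realizing manifold.
For a large integer $L$ put $p+1=L\sum_am_a$, and let $\mathcal{V}$
be the set of words $x=(x_0,x_1,\dots,x_p)$ in which each letter
$a\in V$ occurs exactly $Lm_a$ times. Let $x^{ij}$ be the word
obtained by exchanging the letters in places $i$ and $j$. Whenever
$x_i\neq x_j$ we join $x$ and $x^{ij}$, in both directions, with
weight $k_{x_ix_j}/L$. The resulting weighted graph is connected and
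undirected, and the permutations of the places act on it
transitively.

Consider the quadratic network on $\mathcal{V}$, and denote by $U_r$
the space of functions on $\mathcal{V}$ which depend only on
$x_0,\dots,x_r$. From a word with $x_0=a$, the total weight to words
beginning with $b\neq a$ is $Lm_b\cdot k_{ab}/L=w_{ab}$. Hence $U_0$
is invariant, and on it we recover the quadratic network on $V$. By
(P2), it suffices to show that along the solutions $v(t)$ in $N$ the
linearized flow modulo $U_0$ decays at a rate greater than $\mu$.

Exchanges which do not involve place $0$ do not change the value
$v_{x_0}$, and $H'(0)=1$. So the linearized equation is
$u'=(J_0(t)+J_1)u$, where
\begin{align*}
(J_0(t)u)(x)&=\frac1L\sum_{j=1}^pk_{x_0x_j}
H'\big(v_{x_j}(t)-v_{x_0}(t)\big)\big(u(x^{0j})-u(x)\big),\\
(J_1u)(x)&=\frac1L\sum_{1\leq i<j\leq p}k_{x_ix_j}
\big(u(x^{ij})-u(x)\big),
\end{align*}
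terms with equal letters being zero. We use the Euclidean norm on
$\Real^{\mathcal{V}}$. Since $J_0(t)$ is a sum of $p$ operators of
norm $O(1/L)$, we have $\|J_0(t)\|\leq K$, with $K$ independent of
$L$ and of the solution. If $k_*=\min_{a\neq b}k_{ab}$ and
$(\tau_{ij}u)(x)=u(x^{ij})$, then
\begin{equation}
\label{dir}
\begin{split}
-\langle u,J_1u\rangle&=\frac1{2L}\sum_{1\leq i<j\leq p}\sum_x
k_{x_ix_j}\big(u(x^{ij})-u(x)\big)^2\\
&\geq\frac{k_*}{L}\sum_{1\leq i<j\leq p}
\langle u,(I-\tau_{ij})u\rangle.
\end{split}
\end{equation}

Both $J_0(t)$ and $J_1$ commute with the group $\mathfrak{S}_p$ which
permutes the places $1,\dots,p$, so they preserve its isotypic
components. These are indexed by partitions
$\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$ of $p$. We need two
classical facts about the irreducible representation $\lambda$:

\noindent (i) The sum of all transpositions acts on it as the scalar
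$\sum_l\binom{\lambda_l}{2}-\sum_l\binom{\lambda_l'}{2}$, where
$\lambda'$ is the conjugate partition (Frobenius' formula; see
\cite{ds}, where it is used to study random transpositions). This
scalar is at most $p(\lambda_1-1)/2$.

\noindent (ii) If $\lambda_1\geq p-r$, it contains a non-zero vector
fixed by all permutations of $r+1,\dots,p$ (by the branching rule,
\cite{sagan}, section 2.8).

\noindent By (i), (\ref{dir}) and $p\geq L$, on the component
$\lambda$ we have
$$\langle u,(J_0(t)+J_1)u\rangle\leq
\Big(K-\frac{k_*}{2}(p-\lambda_1)\Big)|u|^2.$$
Fix an integer $r$, independent of $L$, with $k_*r/2\geq K+\gamma$.
All components with $\lambda_1<p-r$ then decay at rate at least
$\gamma>\mu$.

By (ii), the remaining components lie in the span of the images of
$U_r$ under $\mathfrak{S}_p$. Since $\mathfrak{S}_p$ commutes with
the linearized flow and fixes $U_0$, it is enough to prove decay on
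$U_r/U_0$. For $L>r$ the space $U_r$ is
$\Real^V\otimes\Real^{V^r}$, which does not depend on $L$. Exchanges
between two places beyond $r$ act trivially on it, and those between
two of the places $0,\dots,r$ contribute $O(1/L)$. The number of
places beyond $r$ holding the letter $b$ is determined by
$x_0,\dots,x_r$, and equals $Lm_b+O(1)$. Thus $U_r$ is invariant, and
on it
\begin{equation}
\label{tensor}
J_0(t)+J_1=J(t)\otimes I+I\otimes\Delta_w^{(r)}+O(1/L)
\end{equation}
uniformly on $N$. Here $J(t)$ is the Jacobian at $v(t)$ of the
quadratic network on $V$, and $\Delta_w^{(r)}$ is the sum of $r$
copies of $\Delta_w$, acting on the variables $x_1,\dots,x_r$.

Choose $\mu'>\mu$ with $\mu+\mu'<\gamma$. The flow of $u'=J(t)u$
fixes the constants, and modulo constants it is $O(e^{\mu t})$
tangent to $N$ and decays normal to $N$. So it is $O(e^{\mu't})$ on
$\Real^V$. The operator $\Delta_w^{(r)}$ is self-adjoint with respect
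to the product of the masses, and modulo constants its exponential is
$O(e^{-\gamma t})$. As $U_0=\Real^V\otimes\Real\one$, the first two
terms of (\ref{tensor}) generate on $U_r/U_0$ a flow which is
$O(e^{-(\gamma-\mu')t})$, uniformly on $N$. By Gronwall's inequality
the third term changes the exponent by $O(1/L)$. Since
$\gamma-\mu'>\mu$, we have the required decay for large $L$.

We fix such an $L$. The weights are rational, so after a rescaling of
time they are integers. We have thus found, for $\sigma=1$, a
quadratic network on $\mathcal{V}$ which realizes $X$ on a manifold
not containing $0$, and whose weights $\hat w_{xy}=\hat w_{yx}$
($x\neq y$) are non-negative integers, define a connected graph, and
are invariant under a transitive group.

\subsection{Networks which are both symmetric and regular}
\label{graphs}

It remains to remove the weights, and also the self-coupling that was
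used to obtain (\ref{weak}). We do both by replacing each node by a
large clique.

Let $D=\sum_{y\neq x}\hat w_{xy}$, which does not depend on $x$. For
$\ell>2D$ define a graph on $\mathcal{V}\times\Int/\ell\Int$ by
joining $(x,i)$ to $(x,j)$ for all $i\neq j$, and $(x,i)$ to $(y,j)$,
$y\neq x$, when
$$j-i\in\{\pm1,\pm2,\dots,\pm\hat w_{xy}\}.$$
This graph is simple, connected, undirected and vertex-transitive, of
degree $\ell-1+2D$. Let $C$ be its adjacency matrix multiplied by
$\delta=1/(\ell-1+2D)$.

Let $W$ be the space of vectors which are constant on each clique
$\{x\}\times\Int/\ell\Int$. It is preserved by $\Delta$ and by
products, hence by the bifurcation equation. On $W$ we have
$\Delta=2\delta\Delta_{\hat w}$ and $\Gamma=2\delta\Gamma_{\hat w}$,
so there the bifurcation equation with $\sigma=1$ has the form
(\ref{weak}), with $\hat w$ and $2\delta$ in place of $w$ and
$\delta$. For large $\ell$ it realizes $X$ on a manifold not
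containing $0$, with $\mu=O(\delta)$, and on this manifold the
differences $v_x-v_y$ are bounded independently of $\ell$.

Let $v$ be a point of this manifold and $z$ any vector. With
$U=e^{B\Delta}v$ and $Z=e^{B\Delta}z$, differentiation of (\ref{Q})
gives
\begin{equation*}
\begin{split}
DQ(v)z=\int_0^1e^{-B\Delta}\big[&2q\,\Gamma(U,Z)
+b^2\,\Gamma(U,\Delta Z)\\
&+b^2\,\Gamma(\Delta U,Z)+2s\,\Delta U\,\Delta Z\big]dt.
\end{split}
\end{equation*}
The following estimates are uniform in $\ell$, and operator norms are
Euclidean. We have $\|\Delta\|\leq2$. The vectors $U$ and $\Delta U$
lie in $W$, the differences between entries of $U$ are bounded, and
the entries of $\Delta U$ are $O(\delta)$. Edges within a clique do
not contribute to $\Gamma(U,\cdot)$ or $\Gamma(\Delta U,\cdot)$, and
each vertex has only $2D$ other edges, of weight $\delta$. So these
two operators have norm $O(\delta)$. Hence $\|DQ(v)\|=O(\delta)$.

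On the other hand, if $z$ is orthogonal to $W$ then the edges within
the cliques already give
$\langle z,\Delta z\rangle\leq-\ell\delta|z|^2$, and
$\ell\delta\to1$ as $\ell\to\infty$. For large $\ell$ the linearized
flow normal to $W$ therefore decays at rate at least
$\frac12>\mu$. By (P2) and theorem \ref{reduction} we reach our main
result:

\begin{theorem}
\label{main}
Assume (\ref{cross}) and (\ref{kappa}). For any closed manifold $M$,
smooth vector field $X$ on $M$ and $\eta>0$, there is a finite,
simple, connected, undirected, vertex-transitive graph such that,
when $C$ is its adjacency matrix divided by its degree, $X$
bifurcates on the side $\chi>0$, with accuracy $\eta$.
\end{theorem}

Although (\ref{onm}) is an approximation, robust properties of $X$
carry over. Let $X$ be the suspension of a hyperbolic automorphism of
the torus $\Real^{2k}/\Int^{2k}$ with $k$ expanding directions. For
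some $t_0>0$ its time-$t_0$ map sends a field of cones around the
$k$-dimensional unstable bundle strictly into itself, and stretches
the vectors in these cones by a factor greater than $2$. The same
holds for all $C^1$-close maps. If $\eta$ is small it therefore holds
for the solution map of (\ref{onm}) over any interval of length
$t_0/(\rho\chi)$. Composing these maps gives:

\begin{theorem}
\label{chaos}
Assume (\ref{cross}) and (\ref{kappa}). For every $k$ there is a
graph as in theorem \ref{main} such that, for all sufficiently small
$\epsilon$ with $\chi>0$, the stable synchronized oscillation
coexists with a compact asymptotically stable invariant manifold on
which $d(\theta)=O(\chi)$, and along every orbit of which the
linearized equation has a $k$-dimensional space of exponentially
growing solutions.
\end{theorem}

As a first example take the Kuramoto--Sakaguchi model \cite{sk},
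$$\theta_i'=\omega+\sum_{j=1}^nc_{ij}\sin(\theta_j-\theta_i-\xi),
\qquad\omega>1,$$
with phase lag $\xi=\frac\pi2-\epsilon$. Here
$\chi=2\pi\cos\xi/(\omega-\sin\xi)$ and $\kappa=\pi$. As a second,
take the phase-locked loop network of \cite{pll}, which is the
example treated in \cite{katriel}, and insert the same lag:
$$\theta_i'=\omega-\sin\theta_i\sum_{j=1}^nc_{ij}\cos(\theta_j-\xi),
\qquad\omega>1.$$
Now $f_\beta=\frac12(\cos\xi+G_\theta)$, so that
$\chi=\frac12T\cos\xi$, and
$$\kappa=\frac12\int_0^{2\pi}\Big(\sin^2\theta
+\frac{2\sin^2\theta\cos^2\theta}{\omega-\sin^2\theta}\Big)d\theta>0.$$
For each of these models, then, there is a vertex-transitive graph on
which the attractor of theorem \ref{chaos} exists for {\it every} lag
in an interval $(\xi_0,\frac\pi2)$, and shrinks to the synchronized
oscillation as $\xi\to\frac\pi2$.

\vspace{0.3cm}

Some comments on theorem \ref{main} are in order.

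\noindent (i) The order $\chi$ of the distance cannot be improved. On
any fixed network the eigenvalues of $\Delta$ on $E$ have negative
real parts, so by (\ref{scaled}), for small $\chi>0$, a ball in $v$
of fixed radius is attracted to $0$.

\noindent (ii) Condition (\ref{kappa}) cannot simply be omitted. If
$S=\omega+y$ and $f$ is an odd function of $\beta-\alpha$ then
$\kappa=0$, and on an undirected graph (\ref{sys}) is a gradient
system in a rotating frame.

\noindent (iii) Only the clique size $\ell$ depends on $S$ and $f$.
The graphs are extremely large, and we have not estimated their size.
We do not know whether they can be taken to be circulant.

\vspace{0.3cm}

For all-to-all coupling through phase differences, the loss of
synchronization has been much studied, and involves branches of
two-cluster states; see \cite{acn}, section 6.2.4. Chaos among
identical phase-oscillators was found numerically in \cite{btpra},
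with several harmonics in the coupling, and in \cite{bpm}, with two
different phase lags. The closest rigorous results that we know are
those of \cite{kkst} and \cite{npqt}. In \cite{kkst} Lorenz
attractors are obtained for four globally coupled phase-oscillators,
under explicit conditions on the coupling function. In \cite{npqt}
chaos is obtained in networks of multi-dimensional cells near an
equilibrium, by designing the diffusive coupling, and it is shown
that for a class of networks the Taylor coefficients on the center
manifold can be arbitrary. These works have the advantage of small or
prescribed networks. Theorem \ref{main} instead holds for every
coupling satisfying (\ref{cross}) and (\ref{kappa}), approximates
every flow, and needs only one parameter. That chaos can appear
directly in a one-parameter bifurcation with symmetry was shown, for
an equilibrium in $\Real^4$, in \cite{gw}.

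\subsection{Symmetric networks on the unstable side}

The last two constructions used $\sigma=1$ to make the new directions
stable. We now show that no construction can succeed for $\sigma=-1$.
The reason is expansion of phase volume (for the exclusion of
attractors in oscillator networks which conserve volume, see
\cite{pikovsky}).

Suppose that the column sums of $C$ are also $1$, and that all
diagonal entries have the same value $1-c_*$. By irreducibility
$0<c_*\leq1$. These conditions hold for every symmetric network, and
for every undirected network without self-coupling.

We use the equations (\ref{psi}) in the region where
$\max|\psi_i-\psi_j|\leq r$, with $r$ small. All the following error
terms are uniform in the network and in small $\epsilon$. The second
argument of $P$ in (\ref{psi}) is
$$y_i=F_x(\psi_i,0)(\Delta\psi)_i+O(c_*r^2),\qquad
|(\Delta\psi)_i|\leq c_*r.$$
Using $P_\psi(\psi,0)=F_\psi(\psi,0)=0$, we find
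\begin{align*}
\frac{\partial\psi_i'}{\partial\psi_i}
&=P_\psi(\psi_i,y_i)+P_y(\psi_i,y_i)\sum_{j\neq i}c_{ij}
(F_\psi-F_x)(\psi_i,\psi_j-\psi_i)\\
&=-c_*b(\psi_i)+A(\psi_i)(\Delta\psi)_i+O(c_*r^2),
\end{align*}
where
$A=P_{\psi y}F_x+P_y(F_{\psi x}-F_{xx})-c_*P_{yy}F_x^2$, evaluated at
$(\psi,0)$, is the same function for all $i$. Let $\overline\psi$ be
the mean of the $\psi_i$. We have $\sum_i(\psi_i-\overline\psi)=0$,
and the condition on the columns gives $\sum_i(\Delta\psi)_i=0$. So
when we expand about $\overline\psi$ and sum over $i$ the terms of
first order cancel, both here and in (\ref{taylor}):
$$\overline\psi'=1+O(r^2),\qquad
\sum_i\frac{\partial\psi_i'}{\partial\psi_i}
=-nc_*\big(b(\overline\psi)\overline\psi'+O(r^2)\big).$$

Now let $\chi<0$, and take $r$ so small that
$\overline\psi'\geq\frac12$. The function $B(t)-\chi t$ is bounded.
By Liouville's formula, along a solution which stays in our region
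the logarithm of the Jacobian determinant of the time-$t$ map is at
least
$$nc_*\Big[\Big(\frac{|\chi|}{2}-K_0r^2\Big)t-K_0\Big],$$
with $K_0$ independent of the network and of $\epsilon$. If
$K_0r^2\leq|\chi|/4$, this tends to infinity with $t$. The points
whose forward orbits stay in the region form a compact set, which for
large $t$ the time-$t$ map sends injectively into itself, with
Jacobian at least $2$. This set therefore has measure zero. Since
differences of the $\psi_i$ and of the $\theta_i$ are comparable, we
conclude:

\begin{theorem}
\label{nogo}
Assume (\ref{cross}). There are $K,\epsilon_0>0$, depending only on
the family $S,f$, with the following property. Let $C$ be any network
with equal column sums and equal diagonal entries, for example any
symmetric network. If $|\epsilon|<\epsilon_0$ and $\chi<0$, then the
initial conditions for which
$$d(\theta(t))\leq K\sqrt{|\chi|}\qquad\forall t\geq0$$
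form a set of Lebesgue measure zero. In particular no vector field
bifurcates on the side $\chi<0$ of such a network.
\end{theorem}

Theorem \ref{weighted} shows that this fails for general networks.
The order $\sqrt{|\chi|}$ is also the best possible. Take $n=2$,
$c_{12}=c_{21}=1$, $S=1+y$ and
$$f(\alpha,\beta)=\epsilon\sin x+\sin^3x+1-\cos x,\qquad
x=\beta-\alpha,$$
so that $\chi=2\pi\epsilon$ and $\kappa=\pi$. The difference
$x=\theta_2-\theta_1$ satisfies $x'=-2\sin x\,(\epsilon+\sin^2x)$,
which for small $\epsilon<0$ has sinks at
$x=\pm\arcsin\sqrt{|\epsilon|}$.

\end{document}
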